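# A One-Block Proof of the Lower Bound for Streaming Pointwise Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Durme and Lall showed that explicitly maintaining the $k$ partners of highest *pointwise mutual information* (PMI) for every item of a set $X$, over a stream of $n$ pairs, takes $\Omega(n|X|)$ time when $k$ is fixed and $|X| \in o(n)$. We give a simpler proof, in which the hard stream repeats a single block and the analysis is one comparison of three fractions. The proof treats all $k$ with $k|X| \in o(n)$ at once, with a constant independent of $k$. For unordered top-$k$ sets, we show that some restriction on $k$ is necessary.

## 1 Introduction

Exact top-$k$ PMI lists are expensive to keep up to date, because one arriving pair can change the lists of many items that it does not mention. Van Durme and Lall [2009, Theorem 1] turned this observation into an $\Omega(n|X|)$ time bound for algorithms that store the lists explicitly, assuming $|X| \in o(n)$. Their proof, the only earlier one we know of, builds a stream in three stages and follows an alternation through the last stage. It is written out for $k = 1$, with larger $k$ left to the reader.

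We show that one rule is enough: *hand the pattern $a, b, a$ to each item in turn.* Once every item has had a turn, the middle $b$ of each pattern changes the best partner of every other item, because

$$\frac{1}{q} > \frac{2}{2q+1} > \frac{1}{q+1}.$$

Reading $a$ and $b$ as groups of $k$ symbols gives the theorem for every fixed $k$, with no further argument.

## 2 Problem Definition and Notation

The input is a stream of at most $n$ pairs $\langle x, y\rangle \in X \times Y$, read once. After $t$ pairs, let $c(x,y)$, $c(x)$ and $c(y)$ count the pairs so far that equal $\langle x,y\rangle$, begin with $x$, and end with $y$, respectively. Call $y$ a *partner* of $x$ if $c(x,y) > 0$. In that case

$$\mathrm{PMI}(x,y) = \lg \frac{t\,c(x,y)}{c(x)\,c(y)}.$$

The factor $t/c(x)$ does not depend on $y$, so $x$ ranks its partners by the *score* $c(x,y)/c(y)$. We write $\mathrm{PMI}_k(x)$ for the set of the $k$ partners of highest score, or all partners if there are fewer than $k$. Ties may be broken in any way.

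We use the model of Van Durme and Lall. An algorithm *explicitly maintains* these sets if it stores a list for each $x \in X$, and after every pair that list holds $\mathrm{PMI}_k(x)$. Reading a pair and writing a list entry each take at least one unit of time. We do not require the lists to be sorted or to contain PMI values, so the bound also covers algorithms that do this extra work. As in the original theorem, the bound is for the worst case over streams, including the choice of $Y$.[1]

## 3 Motivation

PMI has been a standard measure of word association since Church and Hanks [1990]. Three lines of work bear on the result here.

**Approximate PMI** The lower bound led Van Durme and Lall [2009] to a buffered algorithm that gives up exactness. Goyal and Daumé III [2011] approximate word pair counts with Count-Min sketches, and Tai *et al.* [2017] recover pairs of high PMI with a sketched linear classifier.

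**Space Bounds** Campagna and Pagh [2010] use communication complexity to bound the space needed to find frequent itemsets and similar pairs in a stream of transactions. The theorem considered here concerns time, and holds with unlimited space.

**Counting Forced Changes** The number of changes to a maintained solution, often called *recourse*, is a standard lower bound on running time. We take from Van Durme and Lall both this strategy and the idea of changing the list of $x$ through $c(y)$ alone. Switching an optimum between two groups of $k$ elements is also a known device, used for example by Woodruff and Zhou [2026] for low-rank approximation. Our contribution is the stream below and its analysis.

## 4 Lower Bound

A small case shows the whole mechanism.

**Example 1 (three blocks)**: Take $k=1$ and the stream

$$ua \; ub \; ua \mid va \; vb \; va \mid wa \; wb \; wa.$$

Just before $wb$, both $u$ and $v$ give score $2/5$ to $a$ and $1/2$ to $b$. Just after it, the scores are $2/5$ and $1/3$. Both lists must switch from $b$ to $a$.

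For fixed $k$, the hypothesis of the following theorem is exactly the original one, $|X| \in o(n)$.

**Theorem 1:** Let $k|X| \in o(n)$. Explicitly maintaining $\mathrm{PMI}_k(x)$ for all $x \in X$, in one pass over at most $n$ pairs, takes $\Omega(n|X|)$ time in the worst case. The constant does not depend on $k$.

**Proof of Theorem 1:** Let $Y$ be the union of disjoint sets $A$ and $B$ of size $k$. The *block* of an item $w$ consists of the $3k$ pairs $\langle w,y\rangle$, where $y$ runs through $A$, then $B$, then $A$ again. Stream $\lfloor n/(3k) \rfloor$ blocks, letting $w$ cycle through $X$.

Take any block after the first $|X|$, say a block of $w$, and any $x \neq w$. Suppose there are $q$ earlier blocks, of which $s \geq 1$ belong to $x$. While the middle third of the block is read, the scores that $x$ assigns are

$$
\underbrace{\frac{s}{q}}_{\text{each } b \in B,\ \text{at the start}}
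\;>\;
\underbrace{\frac{2s}{2q+1}}_{\text{each } a \in A,\ \text{throughout}}
\;>\;
\underbrace{\frac{s}{q+1}}_{\text{each } b \in B,\ \text{at the end}} .
$$

So the list of $x$ changes from $B$ to $A$, which takes $k$ insertions. Summing over $x$ and over blocks, the number of insertions is at least

$$k\,(|X|-1)\left(\left\lfloor \frac{n}{3k} \right\rfloor - |X|\right). \tag{1}$$

This equals $(|X|-1)(n/3 - o(n))$, which is $\Omega(n|X|)$ for $|X| \geq 2$. For $|X| = 1$, reading the stream already takes $\Omega(n)$ time. $\square$

The original stream needs an opening stage, a single pair that breaks a tie, and a tail in which a reserved item emits two symbols in alternating runs of two. Here every item and every block follows the same rule. There is no alternation to track, since each change is witnessed inside one block. Nor is there an auxiliary lemma or a separate step from $k=1$ to general $k$.

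### 4.1 Dependence on $k$

The proof above is complete. Since the original statement does not say whether $k$ may grow with $n$, we also record what happens when it does.

**Sorted lists or stored values** If the lists must be sorted, or must hold current PMI values, then $|X| \in o(n)$ suffices however large $k$ is. Use the stream with $A = \{a\}$ and $B = \{b\}$. In each of the $(|X|-1)(\lfloor n/3\rfloor - |X|)$ events counted in the proof, the best partner of $x$ changes from $b$ to $a$. Its largest PMI changes from $\lg\frac{3q+1}{3q}$ to the smaller value $\lg\frac{6q+4}{6q+3}$. Under either requirement, each event forces a write.

**Unordered sets** Here no proof can dispense with a restriction on $k$. If $k = n$, each list is just the set of all partners, and balanced search trees maintain these sets in $O(n \lg n)$ time. This is $o(n|X|)$ for $|X| = \lceil\sqrt{n}\,\rceil$. In fact our stream forces as many insertions as any stream can, up to a constant factor, for all $k \le n/12$.

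**Proposition 1:** Let $|X| \geq 2$ and $1 \le k \leq n/12$. The worst-case number of insertions needed to maintain the unordered sets $\mathrm{PMI}_k(x)$ is $\Theta(n \min\{|X|, n/k\})$.

**Proof of Proposition 1:** For the lower bound, put $m = \lfloor n/(6k) \rfloor$, so that $m \geq 2$ and $m \geq n/(12k)$. Run the construction on $p = \min\{|X|, m\}$ of the items. The count (1) was derived without the hypothesis of Theorem 1, and $\lfloor n/(3k)\rfloor \geq 2m$. The number of insertions is therefore at least

$$k(p-1)m \;\geq\; \frac{np}{24} \;\geq\; \frac{n}{24}\min\left\{|X|, \frac{n}{12k}\right\}.$$

For the upper bound, break ties by a fixed order on $Y$. An arriving pair $\langle w,y\rangle$ alters only the scores assigned to $y$, so each list needs at most one insertion. The list of an item $x \neq w$ can change only if $x$ has more than $k$ partners, and fewer than $n/k$ items do. Each pair thus causes at most $\min\{|X|, 1 + n/k\}$ insertions. $\square$

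## 5 Conclusions

The $\Omega(n|X|)$ bound for explicit top-$k$ PMI maintenance follows from one repeated block whenever $k|X| \in o(n)$, and so for every fixed $k$ under the original hypothesis. Like the original argument, ours counts changes to stored lists. It does not address the question, raised by Van Durme and Lall, of whether a similar bound holds when the lists are represented implicitly.

## Footnotes

[1] For fixed $k$, any $Y$ with more than $k$ elements will do. Take $|A| = 1$ and $|B| = k$ in the proof of Theorem 1, so that blocks have length $k+2$. The same inequalities force the element of $A$ into the list of $x$, giving $(|X|-1)(\lfloor n/(k+2)\rfloor - |X|)$ insertions.
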